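# The Limits of Fair Personalized Pricing under Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. [2022] proposed capping the difference or the ratio between a seller's highest and lowest personalized prices. For a monopoly with monotone hazard rate (MHR) demand, they proved that a tighter cap always helps consumers. We show that this guarantee does not extend past monopoly. In our model, $n\ge2$ sellers publicly commit to price bands and then compete for each consumer.

Suppose that values are independent, with log-concave densities that are positive just above cost. Then some ratio cap leaves consumers strictly worse off than both a ban on personalization and no regulation. The same holds for the difference cap when tails are lighter than exponential.

We also determine how much competition the ratio cap tolerates. At a symmetric equilibrium with MHR residual demand, a cap $\gamma$ can raise consumer surplus above its unregulated level only if less than a $1/\gamma$ fraction of buyers have an acceptable second offer. This threshold is tight. Finally, for symmetric equilibria of symmetric covered markets, we find the worst-case factor by which each cap raises margins above both benchmarks. For the ratio cap it is about $1.478$ under MHR and $2$ in general.

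## 1 Introduction

Sellers who can estimate each customer's willingness to pay can charge each customer a different price. A regulator can ban this practice or leave it alone, and may want something in between. Xu et al. [2022] supplied two such instruments. The $\epsilon$-difference constraint limits the gap between a seller's highest and lowest margins, and the $\gamma$-ratio constraint limits their ratio. For a perfectly informed monopoly with MHR demand, tightening either cap raises consumer surplus and lowers profit and total surplus. At equal consumer surplus, the difference cap is the more efficient one.

Such rules would also apply to sellers who have rivals, and there a new force appears. A seller who wants to charge its loyal customers a high price must give up its deepest discounts. In a monopoly, those discounts go to consumers who keep no surplus anyway. Under competition, they are the losing bids that hold down other sellers' prices.

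In this paper, we ask how far the monopoly guarantees can be extended. We keep the two instruments and the assumption of perfect information, and let $n\ge2$ sellers offer differentiated products. Each seller first commits publicly to a band of prices that satisfies the cap. The sellers then bid for each consumer within their bands. With one seller this is the model of Xu et al.

We obtain three groups of results.

(1) *An intermediate cap is worse for consumers than both extremes.* Suppose that values are independent, with log-concave densities that are positive just above cost. The sellers may be arbitrarily asymmetric. Every sufficiently loose ratio cap lowers consumer surplus and raises industry profit relative to no regulation. Some ratio cap is worse for consumers than both no regulation and a ban. The same holds for binding difference caps when tails are lighter than exponential (Theorems 4.3–4.5).

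(2) *The ranking of the instruments reverses.* If these values are also identically distributed, a sufficiently loose ratio cap is strictly more efficient than any difference cap with the same consumer surplus (Theorem 4.7).

(3) *The failure has tight bounds.* At a symmetric equilibrium with MHR residual demand, a ratio cap cannot improve on no regulation for consumers once a $1/\gamma$ fraction of buyers are contested. No smaller fraction suffices (Theorem 4.6). For symmetric covered markets we find the exact worst-case increase in margins (Theorem 4.8).

For the design of regulation in this model, the lessons are as follows.

1. A cap need not be a compromise. With two sellers and uniform values, consumer surplus is $0.276$ under a ban, $0.333$ without regulation, and $0.148$ under the ratio cap $\gamma=2$.
2. The share of buyers with an acceptable second offer gives a test that can rule out a ratio cap.
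3. Changing the shape of the cap does not give a general guarantee. Every continuous nondecreasing cap removes almost all consumer surplus in some duopoly with correlated values (Proposition 4.9).

## 2 Related works

**Regulation of personalized pricing.** The closest work is Xu et al. [2022], whose first-order conditions describe a single seller's best response in our game. Other constraints on a monopolist include bounds on price gaps between groups [Aguirre et al., 2010; Cohen et al., 2022], a fixed price interval under market segmentation [Munagala et al., 2024], and equal price distributions across protected groups [Strack and Yang, 2025].

**Personalized pricing under competition.** Thisse and Vives [1988] showed that personalization can intensify competition. Rhodes and Zhou [2024] compare uniform and unrestricted personalized pricing in a general oligopoly. Under log-concavity, they find that personalization helps consumers when the market is covered, and that this can reverse otherwise. These results concern the two endpoints of our families of caps. Theorem 4.6 extends their hazard rate argument to intermediate caps and partial coverage.

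Our timing follows models in which list prices precede targeted discounts [Shaffer and Zhang, 2002; Anderson et al., 2023]. Our existence and uniqueness proofs adapt ideas used for uniform pricing by Caplin and Nalebuff [1991] and Quint [2014].

**Pricing constraints that soften competition.** It is well known that a commitment not to discriminate can raise prices [Cooper, 1986; Corts, 1998]. Li and Jain [2016] study a duopoly whose consumers dislike unfair prices, and Yang et al. [2022] study price fairness regulation under tacit collusion. To our knowledge, the general interior failure of the two caps, the $1/\gamma$ threshold and the worst-case factors are new.

## 3 Preliminaries

### 3.1 Notations

There are $n\ge2$ sellers and a unit mass of consumers, each of whom buys at most one product. All values and prices are net of the seller's constant marginal cost. The value vector $v=(v_1,\dots,v_n)$ has a density and a finite mean, and every seller observes it. Index $0$ denotes not buying, with $v_0=l_0=0$.

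For a vector $l\in[0,\infty)^n$ of *floors*, let $y_i=v_i-l_i$ and define
$$
V_i=v_i-\max_{0\le j\le n,\ j\ne i}y_j,\qquad S_i(t)=\mathbb P[V_i\ge t],\qquad K_i(t)=\mathbb E(V_i-t)^+ .
$$
The *residual value* $V_i$ is the most that seller $i$ can charge when its rivals offer their floors. It is at most $v_i$ and is nondecreasing in the rivals' floors. We write $D_i(l)=S_i(l_i)$ for seller $i$'s demand at the price vector $l$.

Let $y_{(1)}\ge y_{(2)}$ be the two largest of $y_1^+,\dots,y_n^+$. Define $v_{(1)}\ge v_{(2)}$ in the same way from $v_1^+,\dots,v_n^+$. Consumer surplus, industry profit and total surplus are denoted $\mathrm{CS}$, $\mathrm{PS}$ and $\mathrm{TS}$.

### 3.2 Assumptions on willingness to pay

**Definition 3.1 (Log-concave market).** A market is *log-concave* if the $v_i$ are independent and each has a log-concave density $f_i$ that is positive on $(0,b_i)$, where $b_i\in(0,\infty]$ is the top of its support. It has *light tails* if $\mathbb E e^{sv_i}<\infty$ for all $i$ and all $s>0$.

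*Remark.* Uniform, exponential, logistic and normal values qualify whenever the support contains an interval just above cost. Uniform and normal values have light tails. The sellers need not have the same distribution.

**Definition 3.2 (MHR residual demand).** Residual demand is *MHR at $l$* if every $S_i$ is log-concave on $[0,\infty)$.

*Remark.* This holds at every $l$ whenever $v$ has a log-concave joint density, even a correlated one. Indeed, the set $\{(v,t):V_i\ge t\}$ is convex, and marginals of log-concave functions are log-concave [Prékopa, 1973].

## 4 The policy instruments under competition and their impacts on social welfare

We first define the game and show that it has a unique equilibrium in log-concave markets. We then study consumer and producer surplus, compare the instruments, and give worst-case bounds. Proofs are in Appendix A.

### 4.1 The policy instruments

Each seller simultaneously and publicly chooses a floor $l_i\ge0$. This fixes its band $[l_i,u_i]$, where
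$$u_i=\gamma l_i+\epsilon .$$
The **$\epsilon$-difference cap** has $\gamma=1$ and $\epsilon\ge0$. The **$\gamma$-ratio cap** has $\epsilon=0$ and $\gamma\ge1$. One can read $u_i$ as a list price and the cap as a limit on personal discounts. A lower ceiling with the same floor would never raise the seller's profit.

The sellers then compete for each consumer, and we take the usual Bertrand outcome. The seller with the largest $y_i$ wins if $y_i\ge0$, and charges $\min(u_i,V_i)$. The others offer their floors, and an indifferent consumer buys from the winner. No loser can bid lower, and the winner cannot charge more.

An *equilibrium* is a pure Nash equilibrium in floors. The two benchmarks are the **ban** ($\gamma=1$, $\epsilon=0$) and **no regulation** ($l_i=0$, $u_i=\infty$). We mark them with the superscripts "ban" and "free".

*Remark.* The timing matters. If bands and individual prices were chosen at once, a seller could shave its floor and capture every consumer whom a rival had left indifferent to its offer. We do not analyze that game.

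**Proposition 4.1.** *Given its rivals' floors, seller $i$'s profit from the floor $t$ is*
$$
\Pi_i(t)=tS_i(t)+\int_t^{\gamma t+\epsilon}S_i
=\mathbb EV_i^+-\mathbb E[V_i;\,0<V_i<t]-K_i(\gamma t+\epsilon). \tag{1}
$$
*Consumer surplus is*
$$
\mathrm{CS}=\mathbb Ey_{(2)}+\sum_iK_i(u_i)=\mathbb Ey_{(1)}-\sum_i\int_{l_i}^{u_i}S_i . \tag{2}
$$

In particular, $\mathrm{CS}^{\rm free}=\mathbb Ev_{(2)}$ and $\mathrm{PS}^{\rm free}=\mathbb E[v_{(1)}-v_{(2)}]$. Hence
$$
\mathrm{CS}-\mathrm{CS}^{\rm free}=\sum_iK_i(u_i)-L(l),\qquad L(l):=\mathbb E[v_{(2)}-y_{(2)}]\in[0,\max_i l_i]. \tag{3}
$$
The sum is what the ceilings save consumers. The term $L(l)$ is what the floors cost them, and it is absent in a monopoly.

### 4.2 Existence and uniqueness of the equilibrium

**Proposition 4.2.** *In a log-concave market, every difference cap and every ratio cap has a unique equilibrium. Each floor is continuous and nonincreasing in $\epsilon$, respectively $\gamma$.*

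*Remark.* With identically distributed values the floors share a common value $l$, and $\mathrm{TS}=\mathbb E[v_{(1)};\,v_{(1)}\ge l]$. Tightening a cap then weakly lowers total surplus, as in a monopoly. The other two monopoly conclusions fail.

### 4.3 Consumer surplus and producer surplus

#### 4.3.1 $\epsilon$-difference fair

Let $\bar\epsilon=\max_ib_i$, which may be infinite. A difference cap with $\epsilon\ge\bar\epsilon$ does not bind.

**Theorem 4.3.** *In a log-concave market with light tails, there is $\epsilon_0<\bar\epsilon$ such that every difference cap with $\epsilon_0<\epsilon<\bar\epsilon$ gives $\mathrm{CS}<\mathrm{CS}^{\rm free}$ and $\mathrm{PS}>\mathrm{PS}^{\rm free}$.*

*Remark.* The tail condition cannot be dropped. Let each $v_i$ be a standard exponential variable minus the same positive cost. The common floor is then $l=e^{-\epsilon}$. In (3), the savings equal $l\,\mathbb P[v_{(1)}>l]$ and the loss is at most $l\,\mathbb P[v_{(2)}>0]$. So loose difference caps help consumers in this market.

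#### 4.3.2 $\gamma$-ratio fair

For the ratio cap we need neither independence nor log-concavity.

**Theorem 4.4.** *Suppose that*

1. *each $v_i$ has a finite third moment;*
2. *each $v_i$ and each $v_i-v_j$ with $i\ne j$ has a bounded density;*
3. *each seller has the highest value, and a positive one, with positive probability;*
4. *$\mathbb P[v_{(2)}>0]>0$.*

*Then there are $c>0$ and $\gamma_0$ such that every equilibrium under a ratio cap $\gamma\ge\gamma_0$ satisfies*
$$\mathrm{CS}\le\mathrm{CS}^{\rm free}-c/\gamma,\qquad \mathrm{PS}\ge\mathrm{PS}^{\rm free}+c/\gamma .$$

*Remark.* Every log-concave market satisfies these conditions. The last one asks only that some consumers value two products above cost.

#### 4.3.3 Intermediate caps

**Theorem 4.5.** *Consider ratio caps in a log-concave market, or difference caps in a log-concave market with light tails. Every cap sufficiently close to the ban, other than the ban itself, gives $\mathrm{CS}<\mathrm{CS}^{\rm ban}$ and $\mathrm{PS}>\mathrm{PS}^{\rm ban}$. Consequently, there is an open interval of caps on which*
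$$\mathrm{CS}<\min(\mathrm{CS}^{\rm ban},\mathrm{CS}^{\rm free}),$$
*and an open interval of caps on which $\mathrm{PS}>\max(\mathrm{PS}^{\rm ban},\mathrm{PS}^{\rm free})$.*

*Remark.* With one seller and MHR demand, both surpluses move monotonically between the benchmarks [Xu et al., 2022, Section 4.3]. Under the hypotheses above, one additional seller destroys this monotonicity, however small its market share.

### 4.4 How much competition a cap tolerates

Call a buyer *contested* if $y_{(2)}>0$, so that she would accept a second seller's offer rather than buy nothing. Let $I$ and $J$ be her winning seller and the runner-up. When $\sum_il_iD_i(l)>0$, define
$$
\theta=\frac{\mathbb E[\min(l_I,l_J);\ y_{(2)}>0]}{\sum_il_iD_i(l)} .
$$
When all floors are equal, $\theta$ is the fraction of buyers who are contested.

**Theorem 4.6.** *Under either cap, every equilibrium with MHR residual demand and $\sum_il_iD_i(l)>0$ satisfies*
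$$
\mathrm{CS}-\mathrm{CS}^{\rm free}\le\Big(\frac1\gamma-\theta\Big)\sum_il_iD_i(l).
$$
*For every such cap and every $\theta\in[0,1]$, equality holds at a symmetric equilibrium of some duopoly, with positive floors and MHR residual demand.*

*Remark.* Under these hypotheses and with equal floors, a rule that limits the highest margin to three times the lowest harms consumers whenever more than a third of buyers are contested. For any smaller share there is a market in which it helps them.

### 4.5 $\epsilon$-difference fair vs $\gamma$-ratio fair

The next result reverses Theorem 4.9 of Xu et al. [2022].

**Theorem 4.7.** *In a log-concave market with identically distributed values, the following holds for all sufficiently large $\gamma$. If $\mathrm{CS}_{\rm diff}(\epsilon)=\mathrm{CS}_{\rm ratio}(\gamma)$, then*
$$\mathrm{TS}_{\rm diff}(\epsilon)<\mathrm{TS}_{\rm ratio}(\gamma),\qquad \mathrm{PS}_{\rm diff}(\epsilon)<\mathrm{PS}_{\rm ratio}(\gamma).$$
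*If the market has light tails, such an $\epsilon$ exists for all sufficiently large $\gamma$.*

### 4.6 Tight bounds in covered markets

Suppose that the values are exchangeable and that $x=v_1-\max_{j\ge2}v_j$ has a density that is continuous at $0$. Consider a symmetric equilibrium with price $p$ under the ban and a symmetric equilibrium with floor $l$ under a cap. Call the market *covered* if $v_{(2)}\ge\max(p,l)$ almost surely.

Every consumer then buys her favorite product under the ban, under the cap and without regulation. So $\mathrm{PS}$ is the average margin, and consumers lose exactly what sellers gain. Let $W$ be the inverse of $w\mapsto we^w$ on $[0,\infty)$.

**Theorem 4.8.** *In this setting, the supremum of $\mathrm{PS}/\max(\mathrm{PS}^{\rm ban},\mathrm{PS}^{\rm free})$ over covered markets is as follows.*

| | MHR residual demand, given cap | Any demand, any cap in the family |
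|---|---|---|
| Difference cap | $1$ | $1+1/e$ |
| Ratio cap | $1+W(\gamma(\gamma-1))/\gamma$ | $2$ |

*The MHR entries are attained for every $n\ge2$ by independent shifted exponential values. The other entries are approached by duopolies.*

*Remark.* Numerically, the MHR factor for the ratio cap is $1.426$ at $\gamma=2$ and peaks at about $1.478$ near $\gamma=3.1$. In the market that attains it, the ban and no regulation give the same average margin. A comparison of the two benchmarks would therefore give no warning of this increase.

### 4.7 General caps

Finally, let the band be $[l_i,\varphi(l_i)]$ for a function $\varphi$ of the regulator's choice.

**Proposition 4.9.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\varphi(t)\ge t$. For every $\eta>0$ there is a symmetric duopoly with correlated values in which $\mathrm{CS}^{\rm free}\ge1$, an equilibrium under $\varphi$ exists, and every such equilibrium has $\mathrm{CS}\le\eta$.*

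## 5 A worked example

Take two sellers with independent values uniform on $[0,1]$. At a common floor $l$,
$$S_i(l+z)=\tfrac12\big((1-z)^2-l^2\big)\qquad(0\le z\le1-l).$$
Let $w=u-l$ be the width of the band. The equilibrium condition, equation (4) in the appendix, becomes $\gamma\big((1-w)^2-l^2\big)=2l$. By Proposition 4.1,
$$
\mathrm{PS}=l(1-l^2)+\frac{1-(1-w)^3}{3}-l^2w,\qquad \mathrm{TS}=\frac23(1-l^3).
$$

| Regime | Band | CS | PS | CS with one seller |
|---|---|---|---|---|
| Ban | $\{\sqrt2-1\}$ | $0.276$ | $0.343$ | $0.125$ |
| $\epsilon=1/4$ | $[1/4,1/2]$ | $47/192\approx0.245$ | $79/192\approx0.411$ | $0.070$ |
| $\gamma=2$ | $[1/3,2/3]$ | $4/27\approx0.148$ | $40/81\approx0.494$ | $0.020$ |
| No regulation | $[0,\infty)$ | $1/3$ | $1/3$ | $0$ |

With one seller, both caps lie between the benchmarks. With two sellers, both caps are worse for consumers and better for sellers than either benchmark. The ratio cap removes $5/9$ of the unregulated consumer surplus.

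## 6 Conclusions

When sellers commit to their price bands, the guarantee that tighter caps protect consumers depends on there being only one seller. It fails for the ratio cap in every log-concave market with several sellers, and for the difference cap in every such market with light tails. Under MHR residual demand, the contested share gives a tight test for when a ratio cap cannot help. We leave open whether a cap can ever beat both benchmarks for consumers in a log-concave market, and what happens when bands are not observed before individual prices are set.

## A Omitted proofs

Throughout, $e_i$ is the $i$th unit vector and $w_i=u_i-l_i$. Let $\pi_i$ be the value of $\sup_{t\ge0}tS_i(t)$ when all rivals' floors are zero. By (1), a best response of seller $i$ earns at least $\pi_i$, under any cap and against any floors. In log-concave markets, and under the hypotheses of Theorem 4.4, $\pi_i>0$.

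### A.1 Proof of Proposition 4.1

Up to a null set, seller $i$ sells exactly when $V_i\ge l_i$, and it then receives $\min(V_i,u_i)$. This gives (1).

Its customer keeps $v_i-\min(V_i,u_i)=y_{(2)}+(V_i-u_i)^+$. Every losing seller $j$ has $(V_j-u_j)^+=0$, and a consumer who buys nothing has $y_{(2)}=0$. This gives the first form of (2). The second follows from $y_{(1)}-y_{(2)}=\sum_i(V_i-l_i)^+$. ∎

### A.2 Proof of Proposition 4.2

We need two lemmas.

**Lemma A.1.** *Suppose that $S_i$ is log-concave on $[0,\infty)$, and let $h$ be the right derivative of $-\log S_i$. Where $S_i(t)>0$, the right derivative of $\Pi_i$ is*
$$S_i(t)\Big[\gamma\frac{S_i(\gamma t+\epsilon)}{S_i(t)}-t\,h(t)\Big].$$
*The function $\Pi_i$ is quasi-concave, and any zero of the bracket is a best response. Every best response $l_i$ satisfies $K_i(u_i)\le l_iS_i(l_i)/\gamma$.*

*Proof.* The formula follows by differentiating (1). The function $h$ is nonnegative and nondecreasing. As $t$ grows, the interval $[t,\gamma t+\epsilon]$ moves right and does not shrink, so $S_i(\gamma t+\epsilon)/S_i(t)$ is nonincreasing. Hence the bracket is nonincreasing. Also, $\Pi_i$ is continuous and nonnegative, and it vanishes where $S_i$ does. This proves quasi-concavity and the claim about zeros.

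At a best response, $\gamma S_i(u_i)\le l_ih(l_i)S_i(l_i)$. If $S_i(u_i)=0$, then $K_i(u_i)=0$. Otherwise $h(l_i)>0$, and $S_i(t)\le S_i(u_i)e^{-h(l_i)(t-u_i)}$ for $t\ge u_i$. Integrating gives
$$K_i(u_i)\le S_i(u_i)/h(l_i)\le l_iS_i(l_i)/\gamma .\qquad∎$$

In a log-concave market, consider floors with $l_j<b_j$ for all $j\ge1$. Then $D_i(l)>0$, and we define
$$\sigma_i(z;l)=\frac{D_i(l+ze_i)}{D_i(l)},\qquad h_i(l)=-\partial_z\sigma_i(0+;l).$$
Log-concave densities are bounded. Let $B$ bound all the $f_i$.

**Lemma A.2.** *For such floors, the following hold.*

*(a) $S_i$ is $B$-Lipschitz and is differentiable on $(0,b_i)$. Also $h_i(l)>0$.*

*(b) If $l_i'-l_j'\ge l_i-l_j$ for all $j\in\{0,\dots,n\}$, then $\sigma_i(z;l')\le\sigma_i(z;l)$ for all $z\ge0$, and $h_i(l')\ge h_i(l)$.*

*Proof.* (a) Let $F_i$ be the distribution function of $v_i$, and let $Y=\max_{j\ne i}y_j\ge0$. Then $S_i(t)=\mathbb E[1-F_i(t+Y)]$, which is $B$-Lipschitz. The variable $Y$ has no atom except possibly at $0$, and $f_i$ is continuous on $(0,\infty)$ except possibly at $b_i$. Dominated convergence gives $-S_i'(t)=\mathbb Ef_i(t+Y)$ on $(0,b_i)$, and the same formula with right limits at $t=0$. This is positive because $\mathbb P[0<Y<\eta]>0$ for every $\eta>0$.

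(b) We use the composition formula of total positivity [Karlin, 1968]. Put $F_0=\mathbb 1_{[0,\infty)}$ and $H_l(s)=\prod_{j\ne i}F_j(s-l_i+l_j)$, where the product includes $j=0$. Then
$$D_i(l+ze_i)=\int f_i(s+z)H_l(s)\,ds .$$
Any log-concave $g\ge0$ satisfies $g(s+d)g(s')\ge g(s)g(s'+d)$ for $s<s'$ and $d\ge0$. The functions $f_i$ and $F_j$ are log-concave. So for $s<s'$, both
$$f_i(s+z)f_i(s')-f_i(s)f_i(s'+z)\quad\text{and}\quad H_l(s)H_{l'}(s')-H_{l'}(s)H_l(s')$$
are nonnegative. The integral of their product over $s<s'$ equals
$$D_i(l+ze_i)D_i(l')-D_i(l'+ze_i)D_i(l).$$
This proves the first inequality. Differentiating it at $z=0$ proves the second. ∎

*Proof of Proposition 4.2.* **Existence.** We have $\Pi_i(t)\le\mathbb E[v_i;\,v_i\ge t]$, which tends to $0$ as $t\uparrow b_i$. Since $\pi_i>0$, all best responses lie in an interval $[0,M_i]$ with $M_i<b_i$, where $M_i$ does not depend on the cap or on the rivals' floors.

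Payoffs are jointly continuous in the floors and the cap by dominated convergence, and they are quasi-concave in the seller's own floor by Lemma A.1. A game with compact intervals as strategy sets and payoffs with these properties has a pure equilibrium [Debreu, 1952].

Every equilibrium satisfies
$$l_ih_i(l)=\gamma\,\sigma_i(w_i;l). \tag{4}$$
For $l_i>0$ this is the first-order condition. For $l_i=0$, the one-sided condition forces the right side to vanish.

**Uniqueness and monotonicity.** Let $l$ and $l'$ be equilibria under caps $(\gamma,\epsilon)$ and $(\gamma',\epsilon')$ from the same family, the second weakly looser. Suppose that $\max_j(l_j'-l_j)$ is positive and is attained at $i$. Lemma A.2 gives $l_i'h_i(l')>l_ih_i(l)$. It also gives the first inequality in
$$
\gamma'\sigma_i(w_i';l')\le\gamma'\sigma_i\big((\gamma'-1)l_i+\epsilon';l\big)\le\gamma\,\sigma_i(w_i;l). \tag{5}
$$
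The second inequality is immediate for difference caps.

For ratio caps, $l_i>0$ because profit is positive. It then suffices to show that $R(t)=tS_i(t)$ is nonincreasing for $t\ge u_i$. Condition (4) reads $R(u_i)/R(l_i)=l_ih(l_i)$, with $h$ as in Lemma A.1. If $u_ih(u_i)<1$, then $th(t)<1$ on $[l_i,u_i]$. The left side of the condition would be at least $1$ and the right side below $1$, which is impossible. Hence $th(t)\ge1$ for $t\ge u_i$, as required.

These inequalities contradict (4), so $l'\le l$. Taking equal caps gives uniqueness. Floors lie in a fixed compact set and limits of equilibria are equilibria, so the unique equilibrium is continuous in the cap. ∎

We record one consequence. On the box $\prod_j[0,M_j]$ we have $D_i(l)\ge D_i(M_ie_i)>0$. By Lemma A.2, $h_i(l)$ is at least its positive value at the point where $l_i=0$ and $l_j=M_j$ for all rivals $j$. Multiplying (4) by $D_i(l)$ therefore gives a constant $g_0>0$ such that, under every cap,
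$$g_0\,l_i\le\gamma S_i(u_i)\le B\,l_i . \tag{6}$$

### A.3 Proof of Theorem 4.3

Let $m=\max_il_i$. If $\epsilon<\bar\epsilon$, then $m>0$: otherwise a seller with $b_i>\epsilon$ would have $S_i(u_i)>0$, contrary to (6). Also by (6), $l_i\le\mathbb P[v_i\ge\epsilon]/g_0$. Hence $m\to0$ as $\epsilon\uparrow\bar\epsilon$.

**The ceilings save $o(m)$.** If $\bar\epsilon<\infty$, then $K_i(u_i)\le(\bar\epsilon-\epsilon)S_i(u_i)\le(\bar\epsilon-\epsilon)Bm$.

Now let $\bar\epsilon=\infty$. We may assume $S_i(u_i)>0$. By log-concavity, the hazard rate of $V_i$ beyond $u_i$ is at least
$$
\lambda_i=\frac1{u_i}\log\frac{S_i(0)}{S_i(u_i)}\ge\frac1{u_i}\log\frac{D_i(0)}{\mathbb P[v_i\ge u_i]} .
$$
This tends to infinity, because tails are light and $u_i\ge\epsilon$. Thus $K_i(u_i)\le Bm/\lambda_i$. In both cases $K_i(u_i)=o(m)$.

**The floors cost at least $cm$.** Choose $k$ with $l_k=m$ and another seller $i$. Let $b=\min(1,b_1,\dots,b_n)$. Consider the event that $v_i\in(3b/4,b)$, $v_k\in(b/2,3b/4)$, and all other values are below $b/4$. Its probability is at least a constant $c>0$ that does not depend on $i$ or $k$.

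If $m<b/4$, then on this event $y_{(2)}=v_{(2)}-m$, and $V_i$ exceeds its unregulated value by $m$. Floors never raise $y_{(2)}$ and never lower any $V_j$. Therefore
$$L(l)\ge cm,\qquad\sum_j\mathbb EV_j^+\ge\mathrm{PS}^{\rm free}+cm .$$
By (3), $\mathrm{CS}\le\mathrm{CS}^{\rm free}-cm+o(m)$. Since $\mathbb E[V_j;\,0<V_j<l_j]\le Bm^2/2$, equation (1) gives $\mathrm{PS}\ge\mathrm{PS}^{\rm free}+cm-o(m)$. ∎

### A.4 Proof of Theorem 4.4

Let $B$ bound the densities in hypothesis 2. The variable $V_i=\min_{j\ne i}(v_i-v_j+l_j)$ is the minimum of $n$ variables with densities at most $B$, so its density is at most $nB$.

Put $r_i=\mathbb EV_i^+-\Pi_i(l_i)$. By (1), $r_i\ge K_i(u_i)$. Fix $\eta>0$. The equilibrium floor does at least as well as the floor $\eta/\sqrt\gamma$, so
$$
r_i\le\frac{nB\eta^2}{2\gamma}+\mathbb E(v_i-\eta\sqrt\gamma)^+
\le\frac1\gamma\Big(\frac{nB\eta^2}{2}+\frac{\mathbb E[v_i^3;\,v_i>\eta\sqrt\gamma]}{\eta^2}\Big).
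$$
Letting $\gamma\to\infty$ and then $\eta\to0$ shows that $r_i=o(1/\gamma)$, uniformly over equilibria.

Let $\pi=\min_i\pi_i>0$. A seller's profit is at most its ceiling, so $l_i\ge\pi/\gamma$ for all $i$. Put
$$A_\gamma=\mathbb E\min(v_{(2)},\pi/\gamma),\qquad\text{so that}\qquad\gamma A_\gamma\to\pi\,\mathbb P[v_{(2)}>0]>0 .$$
Since $y_{(2)}\le(v_{(2)}-\pi/\gamma)^+$, we have $L(l)\ge A_\gamma$. The seller with the highest value has $V_i^+\ge v_{(1)}-(v_{(2)}-\pi/\gamma)^+$, so $\sum_i\mathbb EV_i^+\ge\mathrm{PS}^{\rm free}+A_\gamma$. Hence
$$\mathrm{CS}\le\mathrm{CS}^{\rm free}-A_\gamma+\sum_ir_i,\qquad\mathrm{PS}\ge\mathrm{PS}^{\rm free}+A_\gamma-\sum_ir_i ,$$
and the theorem follows. ∎

### A.5 Proof of Theorem 4.5

Let $p$ be the equilibrium under the ban. By (4), $p_jh_j(p)=1$ for all $j$. Let $l\le p$ be the equilibrium under a cap near the ban, and put
$$\Delta=\max_j(p_j-l_j),\qquad\hat w=\min_j\big((\gamma-1)(p_j-\Delta)+\epsilon\big).$$
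Both tend to $0$ as the cap approaches the ban, and every band has width at least $\hat w>0$. The main step is to show that floors fall by less than bands widen. That is, for some constant $c>0$ and all caps close enough to the ban,
$$\Delta\le(1-c)\hat w . \tag{7}$$
Let $i$ attain $\Delta$. By Lemma A.2(b), $h_i(l)\le1/p_i$ and $\sigma_i(z;l)\ge\sigma_i(z;p)$.

**Proof of (7) for ratio caps.** Write $\gamma=1+\delta$. By (4),
$$
\frac{l_i}{p_i}\ge l_ih_i(l)=(1+\delta)\sigma_i(\delta l_i;l)\ge(1+\delta)\sigma_i(\delta p_i;p)=(1+\delta)(1-\delta+o(\delta)).
$$
So $\Delta=o(\delta)$, while $\hat w/\delta\to\min_jp_j>0$.

**Proof of (7) for difference caps.** Let $\psi$ be the right derivative of $-\log f_i$ at $p_i$. We first show that $\psi<1/p_i$. This is clear if $\psi\le0$.

Otherwise, log-concavity gives $f_i(s+z)\le f_i(s)e^{-\psi z}$ for $s\in[p_i,b_i)$ and $z\ge0$. Light tails rule out equality for almost all $z$, so $f_i(s)>\psi(1-F_i(s))$. Averaging over $s=p_i+Y$, as in Lemma A.2(a), gives $1/p_i=h_i(p)>\psi$.

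Fix $\psi'\in(\psi,1/p_i)$. Let $\tilde l$ be obtained from $p$ by lowering every seller's floor by $\Delta$, and let $H(s)=\prod_{j\ne i,\,j\ge1}F_j(s-p_i+p_j)$. Then
$$D_i(\tilde l+ze_i)=D_i(p+ze_i)+\int_{p_i-\Delta}^{p_i}f_i(s+z)H(s)\,ds .$$
Call the integral $N$ when $z=0$. The function $f_iH$ is continuous and positive at $p_i$, so $N\ge c_1\Delta$ for a constant $c_1>0$. For small $z\ge0$, the slope of $-\log f_i$ is at most $\psi'$ up to $p_i+z$, so the integral is at least $Ne^{-\psi'z}$. Differentiating at $z=0$ gives
$$
h_i(\tilde l)\le\frac{D_i(p)/p_i+N\psi'}{D_i(p)+N}\le\frac1{p_i}-c_2\Delta
$$
for a constant $c_2>0$.

Since $\tilde l_i=l_i$ and $\tilde l\le l$, Lemma A.2(b) gives $h_i(l)\le h_i(\tilde l)$. By (4),
$$
(p_i-\Delta)\Big(\frac1{p_i}-c_2\Delta\Big)\ge\sigma_i(\epsilon;l)\ge\sigma_i(\epsilon;p)=1-\frac{\epsilon}{p_i}+o(\epsilon).
$$
Thus $\Delta(1+c_2p_i^2-o(1))\le\epsilon+o(\epsilon)$. There are finitely many sellers and $\hat w=\epsilon$, so (7) follows.

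**Consumer surplus.** Lowering the floors from $p$ to $l$ raises $y_{(1)}$ by at most $\Delta$, and only for consumers who buy at $l$. By (2),
$$\mathrm{CS}\le\mathrm{CS}^{\rm ban}+\Delta\sum_jD_j(l)-\hat w\sum_jS_j(u_j).$$
Both sums tend to $\sum_jD_j(p)>0$. So (7) gives $\mathrm{CS}<\mathrm{CS}^{\rm ban}$ near the ban.

**Profit.** Each residual value at $l$ is at least its value at $p$ minus $\Delta$. By choosing the floor $p_j-\Delta$, seller $j$ therefore earns at least
$$(p_j-\Delta)D_j(p)+\hat wD_j(p+\hat we_j).$$
By (7), this exceeds $p_jD_j(p)$ near the ban.

**The intervals.** If $\mathrm{CS}^{\rm ban}\le\mathrm{CS}^{\rm free}$, caps near the ban give consumers less than both benchmarks. Otherwise the loose caps of Theorem 4.3 or 4.4 do. The same case distinction proves the claim about profit. ∎

### A.6 Proof of Theorem 4.6

Lemma A.1 gives $\sum_iK_i(u_i)\le\gamma^{-1}\sum_il_iD_i(l)$. For a contested buyer,
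$$v_{(2)}\ge\min(v_I,v_J)\ge y_{(2)}+\min(l_I,l_J).$$
For every other consumer, $v_{(2)}\ge y_{(2)}$. Thus $L(l)\ge\theta\sum_il_iD_i(l)$, and (3) gives the bound.

For equality, let $l>0$ solve $l=\gamma e^{-(\gamma-1)l-\epsilon}$. Let $X$ have density $\frac12e^{-|z|}$, and fix $a\in[0,1]$. Define a duopoly as follows, with all uniform variables independent of $X$.

- With probability $a$, $v_1-v_2=X$ and $\min(v_1,v_2)$ is uniform on $[l,l+1]$.
- For each $i\in\{1,2\}$, with probability $(1-a)/2$, $v_i=l+X$ and the other value is uniform on $[-2,-1]$.

Against the floor $l$, we have $S_i(t)=\frac{1+a}{2}\mathbb P[X\ge t-l]$ for $t\ge0$. This function is log-concave and has hazard rate $1$ on $[l,\infty)$. The bracket of Lemma A.1 vanishes at $l$, so $(l,l)$ is an equilibrium.

At this equilibrium, $K_i(u_i)=S_i(u_i)=lS_i(l)/\gamma$ and $L=al$. Buyers have mass $(1+a)/2$ and contested buyers have mass $a$. So equality holds with $\theta=2a/(1+a)$, which ranges over $[0,1]$. ∎

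### A.7 Proof of Theorem 4.7

By uniqueness, equilibria are symmetric. For a common floor $l$, write
$$G(z;l)=S_1(l+z)=\mathbb P\big[v_1-z\ge\max(l,v_2,\dots,v_n)\big].$$
This function is continuous and nonincreasing in both arguments, and $G(z+\Delta;l)\le G(z;l+\Delta)$ for $\Delta\ge0$. By (2), a common band of width $w$ gives
$$\mathrm{CS}=\int_l^\infty\mathbb P[v_{(2)}>t]\,dt+n\int_w^\infty G(z;l)\,dz . \tag{8}$$

Let $q>0$ and $w$ be the floor and width under the ratio cap. By (6), $g_0q^2\le\gamma q\,\mathbb P[v_1\ge\gamma q]$. Since $t\,\mathbb P[v_1\ge t]\to0$, it follows that $q\to0$ as $\gamma\to\infty$.

Put $\kappa=\mathbb P[v_{(2)}>0]$. For large $\gamma$ we have $\mathbb P[v_{(2)}>q]\ge\kappa/2$. Then (3) and Lemma A.1 give
$$q\ge\mathrm{CS}^{\rm free}-\mathrm{CS}_{\rm ratio}(\gamma)\ge q\kappa/2-q/\gamma\ge q\kappa/4 . \tag{9}$$

Let a difference cap $\epsilon$, with floor $l$, give the same consumer surplus. Its shortfall from $\mathrm{CS}^{\rm free}$ is at most $l$, so $q\le4l/\kappa$. In particular $l>0$. By (6), for large $\gamma$,
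$$G(w;q)\le Bq/\gamma<g_0l\le G(\epsilon;l).$$

Suppose that $\Delta=q-l\ge0$. Then $G(w+\Delta;l)\le G(w;q)<G(\epsilon;l)$, so $w+\Delta>\epsilon$. Hence
$$
\int_w^\infty G(z;q)\,dz\le\Delta G(w;q)+\int_{w+\Delta}^\infty G(z;l)\,dz<\Delta G(w;q)+\int_\epsilon^\infty G(z;l)\,dz .
$$
By (8), $\mathrm{CS}_{\rm ratio}(\gamma)-\mathrm{CS}_{\rm diff}(\epsilon)<\Delta\,(nBq/\gamma-\kappa/2)\le0$ for large $\gamma$. This is a contradiction, so $q<l$.

Total surplus is strictly decreasing in the common floor on $[0,b_1)$. The ratio cap therefore has higher total surplus and, at equal consumer surplus, higher profit.

Finally, suppose that tails are light. The function $\mathrm{CS}_{\rm diff}$ is continuous by Proposition 4.2. By Section A.3 and (3), it tends to $\mathrm{CS}^{\rm free}$ from strictly below as $\epsilon\uparrow\bar\epsilon$. By (9), so does $\mathrm{CS}_{\rm ratio}$ as $\gamma\to\infty$. The intermediate value theorem gives a matching $\epsilon$ for all large $\gamma$. ∎

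### A.8 Proof of Theorem 4.8

Let $G(z)=\mathbb P[x\ge z]$, let $g$ be the density of $x$, and put $T=nG$. Then $T(0)=1$. By coverage, $V_1=x+l$ under the cap and $V_1=x+p$ under the ban.

A seller can earn a positive profit, so $p>0$. Rescale so that $p=1$. The first-order conditions under the ban and the cap are
$$ng(0)=1,\qquad l=\gamma T(w),$$
where $w$ is the width of the band. As in (4), the second also holds when $l=0$. Put $Z=\int_0^wT$. Then
$$\mathrm{PS}=l+Z,\qquad\mathrm{PS}^{\rm ban}=1,\qquad\mathrm{PS}^{\rm free}=\int_0^\infty T\ge Z .$$

**Upper bounds for any demand.** Under the ban, raising the price to $1+z$ is not profitable. So $T(z)\le1/(1+z)$ for $z\ge0$, and $Z\le\log(1+w)$.

Under a difference cap, $l=T(w)\le e^{-Z}$. Thus $\mathrm{PS}\le e^{-Z}+Z\le(1+1/e)\max(1,Z)$.

Under a ratio cap, $l^2=(l+w)T(w)\le(l+w)/(1+w)$, which forces $l\le1$. Thus $\mathrm{PS}\le1+Z\le2\max(1,Z)$.

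**Upper bounds under MHR.** Now $T(z)\le e^{-z}$ for $z\ge0$, so $Z\le1-e^{-w}$. Under a difference cap, $l\le e^{-w}$ and so $\mathrm{PS}\le1$.

Under a ratio cap with $\gamma>1$, we have $w=(\gamma-1)l\le\gamma(\gamma-1)e^{-w}$. Hence $w\le\omega:=W(\gamma(\gamma-1))$, and
$$\mathrm{PS}\le\frac{\omega}{\gamma-1}+1-e^{-\omega}=1+\frac\omega\gamma .$$

**Tightness under MHR.** Let the $v_i-1$ be independent standard exponential variables. Residual demand is MHR, and $T(z)=e^{-z}$ for $z\ge0$. By Lemma A.1, $p=1$ is an equilibrium under the ban. The root of $l=\gamma e^{-(\gamma-1)l-\epsilon}$ is at most $1$, and it is an equilibrium floor under the cap. The market is covered, $\mathrm{PS}^{\rm free}=1$, and both bounds hold with equality.

**Tightness for any demand.** Take $n=2$, $w=e-1$ and $k\ge2$. Let $x=v_1-v_2$ be symmetric about $0$, with
$$
T(z)=\frac1{1+z}\quad(0\le z\le w),\qquad T(z)=e^{-1-k(z-w)}\quad(z>w).
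$$
Let $\min(v_1,v_2)$ be uniform on $[1,2]$ and independent of $x$. Then $\mathrm{PS}^{\rm free}=1+1/(ek)$.

Against a rival floor of $1$, put $R(t)=tG(t-1)$. It equals $1/2$ on $[1,e]$ and is at most $1/2$ beyond $e$. For $0\le z\le1$,
$$R(1-z)=\frac{1+z-2z^2}{2(1+z)}\le\frac12 .$$
So $p=1$ is an equilibrium under the ban.

Under the ratio cap $\gamma=e$, we have $\Pi_1(t)=R(t)+\int_t^{et}R(s)\,ds/s\le1$, with equality at $t=1$. So $l=1$ is an equilibrium, and $\mathrm{PS}=2$.

Under the difference cap $\epsilon=w$, let the rival's floor be $l=1/e$. The derivative of profit at the floor $l+z$ is $G(z+w)-(l+z)g(z)$. There are three cases.

- For $-l\le z<0$, it is positive, because $G(z+w)>G(w)=lg(0)\ge(l+z)g(z)$.
- For $0<z<w$, it is nonpositive, because $2(l+z)g(z)\ge e^{-1}(1+z)^{-2}\ge e^{-1-kz}=2G(z+w)$.
- For $z>w$, it is nonpositive, because $(l+z)g(z)=k(l+z)G(z)\ge G(z+w)$.

So $l=1/e$ is an equilibrium, and $\mathrm{PS}=1+1/e$. The market is covered in each case. Letting $k\to\infty$ gives both remaining entries. ∎

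### A.9 Proof of Proposition 4.9

Choose $X>2\varphi(2)+2$. For half of the consumers, let $v_1$ be uniform on $[X,X+\eta]$ and let $v_2$ be independent and uniform on $[1,2]$. For the other half, exchange the sellers. Then $\mathrm{CS}^{\rm free}=3/2$.

Against any rival floor, the floor $X-2$ earns at least $(X-2)/2>\varphi(2)$. A floor of at most $2$ earns at most $\varphi(2)$. So every best response exceeds $2$.

When both floors exceed $2$, each seller is a monopolist on its own half, and its profit does not depend on the rival's floor. That profit is continuous in its own floor and vanishes above $X+\eta$, so an equilibrium exists. In any equilibrium, each seller earns at least $X/2$, because it could choose the floor $X$. Total surplus is at most $X+\eta$, so $\mathrm{CS}\le\eta$. ∎
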